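# The consistency of nearest neighbor dimension estimators beyond manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what the usual nearest neighbor estimators of intrinsic dimension measure when the data do not lie on a manifold. Under a mild moment condition, the Levina–Bickel estimator is inconsistent for *every* bounded distribution of non-integer dimension. So is every estimator that averages a decreasing, strictly convex score of the log distance ratios. The pooled estimator, which includes the maximum likelihood form of TwoNN, never converges to a wrong value for a fixed number of neighbors. We give a necessary and sufficient condition for its consistency, and verify it on non-lattice conformal attractors and on paths of stable processes.

## 1 Introduction

Intrinsic dimension has become a routine measurement in machine learning. Pope et al. [2021] relate it to the sample complexity of image classification. Ansuini et al. [2019] follow it across the layers of a network, and Sharma and Kaplan [2022] predict scaling exponents from it.

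These works read the dimension from ratios of nearest neighbor distances, which can be combined in several ways. Levina and Bickel [2004] compute one estimate per point and average the estimates. MacKay and Ghahramani [2005] pool the log ratios before inverting. With two neighbors, pooling gives the maximum likelihood form of TwoNN [Facco et al., 2017; Denti et al., 2021]. Ong et al. [2026] average an iterated logarithm.

The theory behind these estimators assumes a density on a manifold, and there they all agree. Yet some distributions of interest are fractal. Examples are the stationary laws of stochastic optimizers [Camuto et al., 2021] and the heavy-tailed models of their trajectories [Şimşekli et al., 2020], whose dimensions bound the generalization error. Whether the estimators recover a non-integer dimension has, to our knowledge, remained open.

We show that the answer depends on how the ratios are combined. Averaged over dataset sizes, the log ratios of any distribution have the mean predicted by the manifold model and a spread at least as large. In non-integer dimension the spread is strictly larger. Section 4 deduces that convex scores are then always biased, and characterizes the consistency of pooling. Section 5 verifies this characterization on two families of fractals, and shows that no other Lipschitz score of the two-neighbor log ratio can replace pooling.

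## 2 Related Work

### 2.1 Evidence on Fractal Data

Theiler [1988] shows that the lacunarity of a fractal can make the Takens estimator of the correlation dimension oscillate. Del Amo et al. [2024] observe that the distance distributions of fractal attractors are typically not regularly varying, so that local estimates depend on the resolution. On the positive side, physicists have long obtained the information dimension from the slope of the mean log neighbor distance against $\log n$ [Badii and Politi, 1985].

### 2.2 Theoretical Guarantees

Penrose and Yukich [2013] prove consistency and a central limit theorem for the Levina–Bickel estimator. Ong et al. [2026] prove that the limit of their statistic does not depend on the density. Both results concern manifolds. On fractals, Cutler and Dawson [1989] recover the local dimension by comparing the log of one neighbor distance with $\log n$. That statistic is not a ratio of distances and is not scale invariant.

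Our proofs borrow three ideas. Averaging over logarithmic scales comes from the order-two densities of Bedford and Fisher [1992]. The obstruction in non-integer dimension is the theorem of Marstrand [1964], reached by a blow-up argument in the manner of Preiss [1987]; Chousionis et al. [2016] use a related compactness argument. The lattice dichotomy for fractals comes from the renewal method of Lalley [1989].

## 3 Problem Statement

### 3.1 Definition of the Estimators

Let $X_0,X_1,\dots$ be independent with law $\mu$ on $\mathbb R^D$. The dataset is $X_0,\dots,X_n$, and $d_j(i)$ is the distance from $X_i$ to its $j$-th nearest neighbor. For $k\ge2$ and a function $\varphi$, define

$$H_i=\frac1{k-1}\sum_{j=1}^{k-1}\log\frac{d_k(i)}{d_j(i)},\qquad A_n(\varphi)=\frac1{n+1}\sum_{i=0}^n\varphi(H_i).$$

Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables and $G=(\xi_1+\dots+\xi_{k-1})/(k-1)$. On a manifold of dimension $\ell$, $H_i$ is asymptotically distributed as $G/\ell$. A continuous, strictly decreasing *score* $\varphi$ therefore defines an estimator $\hat\ell_n$ by

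$$A_n(\varphi)=\Phi(\hat\ell_n),\qquad \Phi(\ell):=\mathbb E\,\varphi(G/\ell).\tag{1}$$

We require $\Phi$ to be finite, so that it is continuous and strictly increasing. We set $\varphi(0)=\varphi(0^+)$ and allow $\hat\ell_n=\infty$.

| Score $\varphi(h)$ | Estimator $\hat\ell_n$ | Name |
|---|---|---|
| $-h$ | $1/\operatorname{mean}(H_i)$ | pooled (TwoNN for $k=2$) |
| $1/h$ | $\frac{k-2}{k-1}\operatorname{mean}(1/H_i)$ | Levina–Bickel, bias-corrected, $k\ge3$ |
| $-\log h$ | $\exp(\mathbb E\log G-\operatorname{mean}(\log H_i))$ | for $k=2$, L2N2 [Ong et al., 2026] with asymptotic constants |

### 3.2 Statistical Model

Write $F_x(r)=\mu(B(x,r))$, with closed balls. Let $X,X'$ be independent with law $\mu$.

**Assumption 3.1.** The support of $\mu$ is bounded, and $\mathbb E|X-X'|^{-\gamma}<\infty$ for some $\gamma>0$.

The estimators are scale invariant, so we take the diameter of the support to be at most 1.

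**Assumption 3.2.** There is $\ell>0$ such that $\log F_x(r)/\log r\to\ell$ as $r\to0$, for $\mu$-almost every $x$.

This says that $\mu$ has dimension $\ell$ in the usual sense of exact dimensionality. In particular, $\ell$ is its Hausdorff dimension. Both assumptions hold throughout Section 4.

Let $F_x^{-1}(p)=\inf\{r:F_x(r)\ge p\}$. For $t\ge0$, define

$$U_x(t)=-\log F_x^{-1}(e^{-t}),\qquad Q(t)=\mathbb E\,U_X(t).$$

For $x$ in the support, $U_x$ is nonnegative, nondecreasing and right-continuous, and

$$U_x(t)\ge u\iff F_x(e^{-u})\ge e^{-t}.\tag{2}$$

Markov's inequality gives $\mathbb P(U_X(t)\ge u)\le Ce^{t-\gamma u}$, so $U_X(t)/(1+t)$ is bounded in $L^2$. Assumption 3.2 gives $U_X(t)/t\to1/\ell$ almost surely, hence in $L^1$. Thus

$$Q(t)\le C(1+t),\qquad Q(t)/t\to1/\ell.\tag{3}$$

Finally, define the local slope

$$h_x(t)=\mathbb E\,U_x(t+\xi_1)-U_x(t)=\int_{(t,\infty)}e^{t-v}\,dU_x(v).\tag{4}$$

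The function $U_x(t)+h_x(t)=e^t\int_t^\infty U_x(v)e^{-v}dv$ is absolutely continuous with derivative $h_x$. Hence

$$U_x(t')-U_x(t)=\int_t^{t'}h_x(v)\,dv+h_x(t)-h_x(t').\tag{5}$$

## 4 Statistics of the Distance Ratios

### 4.1 Finite dataset size $n$

Let $e^{-T_n}\sim\mathrm{Beta}(k,n-k+1)$, with $T_n$, $X$ and $(\xi_j)$ independent. Set

$$H(t)=\frac1{k-1}\sum_{j=1}^{k-1}\big[U_X(t+\xi_j)-U_X(t)\big].$$

**Proposition 4.1.** Each $H_i$ has the law of $H(T_n)$. For fixed $k$ and Lipschitz $\psi$,

$$\sum_{n=k}^N\frac1n\,\mathbb E\,\psi(H(T_n))=\mathbb E\int_0^{T_N}\mathbb E\,\psi(H(t))\,dt.\tag{6}$$

*Proof.* Given $X_i=x$, the distances are distributed as $F_x^{-1}(V_{(j)})$, where $V_{(j)}$ are the order statistics of $n$ uniform variables. The variable $V_{(k)}$ has the stated Beta law. Given $V_{(k)}$, the smaller ones are the ordered values of $k-1$ independent uniforms on $(0,V_{(k)})$. This proves the first claim.

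The density of $T_n$ at $t$, divided by $n$, is $\binom{n-1}{k-1}e^{-kt}(1-e^{-t})^{n-k}$. This is the probability that the $k$-th success occurs at trial $n$, when each trial succeeds with probability $e^{-t}$. Its sum over $n\le N$ is $\mathbb P(T_N\ge t)$, which gives (6). ∎

For a single ratio and absolutely continuous $F_x$, this Beta mixture appears in Furon [2020, Prop. 4.1]. Identity (6) says that weighting the dataset sizes by $1/n$ amounts to averaging uniformly over $t$.

Appendix A shows that empirical averages follow their expectations.

**Proposition 4.2.** If $\psi$ is Lipschitz and $2\le k_n\le n^{1/3}$ for large $n$, then $A_n(\psi)-\mathbb E A_n(\psi)\to0$ almost surely.

### 4.2 Infinite dataset size $n\to+\infty$

Write $\langle a_n\rangle_N=\big(\sum_{n=k}^Na_n/n\big)\big/\big(\sum_{n=k}^N1/n\big)$.

**Proposition 4.3.** Fix $k\ge2$. For every convex Lipschitz $\psi$, almost surely,

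$$\liminf_N\,\langle A_n(\psi)\rangle_N\ge\mathbb E\,\psi(G/\ell).$$

In particular, $\langle A_n(\mathrm{id})\rangle_N\to1/\ell$ almost surely.

*Proof.* Let $\Delta(t)=H(t)-G/\ell$. By (3), for each $a>0$,

$$\frac1T\int_0^T[Q(t+a)-Q(t)]\,dt=\frac1T\Big(\int_T^{T+a}Q-\int_0^aQ\Big)\to\frac a\ell.$$

The left side is at most $Ca(1+a)$ for $T\ge1$. Conditioning on $(\xi_j)$ and using dominated convergence, we get

$$\frac1T\int_0^T\mathbb E[g(G)\Delta(t)]\,dt\to0\quad\text{for every bounded }g.\tag{7}$$

With $\psi'$ the right derivative, convexity gives

$$R(t):=\psi(H(t))-\psi(G/\ell)-\psi'(G/\ell)\Delta(t)\ge0.$$

By (7), the linear term averages to zero. Also $\mathbb ET_N=\sum_{n=k}^N1/n\to\infty$. Hence (6) gives

$$\liminf_N\langle\mathbb EA_n(\psi)\rangle_N\ge\mathbb E\,\psi(G/\ell)+\liminf_T\frac1T\int_0^T\mathbb ER(t)\,dt.\tag{8}$$

Proposition 4.2 concludes. The last claim follows by taking $\psi=\pm\mathrm{id}$. ∎

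### 4.3 Bias of the Convex Scores

Appendix B shows that the local slope must fluctuate in non-integer dimension.

**Proposition 4.4.** If $\ell$ is not an integer, there is $\delta=\delta(\ell,D)>0$ such that

$$\liminf_T\frac1T\int_0^T\mathbb E\,|h_X(t)-1/\ell|\,dt\ge\delta.$$

This makes the remainder in (8) positive and yields our first main result, proved in Appendix C.

**Proposition 4.5.** Suppose that $\ell$ is not an integer.

(a) Fix $k$ and a strictly convex $C^1$ score $\varphi$. There is $\varepsilon>0$, depending only on $(\varphi,k,\ell,D)$, such that

$$\liminf\hat\ell_n\ge\ell+\varepsilon\quad\text{almost surely}$$

along a deterministic sequence of sizes $n\to\infty$. In particular, $\hat\ell_n$ does not converge to $\ell$ in probability. For the Levina–Bickel estimator, also $\liminf_N\langle\hat\ell_n\rangle_N\ge\ell+\varepsilon$ almost surely.

(b) The bound along a sequence of sizes also holds for the Levina–Bickel estimator with any nondecreasing $k_n\to\infty$ such that $k_n\le n^{1/3}$. In this case $\varepsilon$ depends only on $(\ell,D)$.

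### 4.4 Consistency of the Pooled Estimator

Our second main result is proved in Appendix D.

**Proposition 4.6.** For fixed $k$, the only possible limit in probability of the pooled estimator is $\ell$. Moreover, the following are equivalent:

1. The pooled estimator converges to $\ell$ in probability for some fixed $k\ge2$.
2. For every $a>0$, $Q(t+a)-Q(t)\to a/\ell$ as $t\to\infty$.
3. The pooled estimator converges to $\ell$ almost surely for every sequence $2\le k_n\le n^{1/3}$.

Condition 2 says that the geometric mean radius $p\mapsto\exp\mathbb E\log F_X^{-1}(p)$ is regularly varying at 0 with index $1/\ell$. No individual $F_x$ has to be regularly varying.

## 5 Case Studies

### 5.1 Attractors

Let $S_1,\dots,S_m$, with $m\ge2$, form a conformal iterated function system of class $C^{1+\beta}$, with attractor $K$. Contracting similarities are the basic example. Assume the strong open set condition: some open set $O$ meets $K$, and the $S_i(O)$ are disjoint subsets of $O$.

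A code $\omega\in\{1,\dots,m\}^{\mathbb N}$ designates a point $\pi(\omega)\in K$. Let $\nu$ be a stationary Gibbs law on codes. This means that, given the later letters $\eta$, the first letter is $i$ with probability $e^{-f(i\eta)}$, where $f>0$ is Hölder continuous. Let $\mu$ be the law of $\pi(\omega)$.

With $\sigma$ the shift, $f$ is *lattice* if $f+g-g\circ\sigma$ takes values in a discrete subgroup of $\mathbb R$ for some continuous $g$. For independent letters with weights $p_i$, this means that all ratios $\log p_i/\log p_j$ are rational. Only countably many weight vectors are lattice. Appendix E proves the following.

**Proposition 5.1.** The law $\mu$ satisfies Assumptions 3.1 and 3.2.

(a) If $f$ is not lattice, the pooled estimator is strongly consistent for all $2\le k_n\le n^{1/3}$.

(b) Suppose that the maps are similarities, the letters are independent, and $K$ has zero length. If $f$ is lattice, the pooled estimator converges in probability for no fixed $k$.

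For example, take the middle-thirds Cantor set. With weights $(1/3,2/3)$, TwoNN converges to $\ell=1-\frac23\log_32\approx0.579$. With weights $(1/2,1/2)$, it has no limit. The Levina–Bickel estimator is inconsistent in both cases.

### 5.2 Random Trajectories

Let $(Z_s)_{s\in\mathbb R}$ be a right-continuous process in $\mathbb R^D$ with stationary ergodic increments. Assume that $(Z_{cs})_s$ has the law of $(c^{1/\alpha}Z_s)_s$ for all $c>0$, and that

$$\mathbb E\log^+\sup_{|s|\le1}|Z_s|<\infty,\qquad\mathbb E|Z_1|^{-\alpha}<\infty.$$

For $\alpha<D$, this covers isotropic $\alpha$-stable Lévy processes and fractional Brownian motion of Hurst index $1/\alpha$. The dataset is one path observed at independent uniform times in $[0,1]$. Appendix F proves the following.

**Proposition 5.2.** Given the path, $\mu$ almost surely satisfies Assumptions 3.1 and 3.2 with $\ell=\alpha$. The pooled estimator converges to $\alpha$ in probability for all $2\le k_n\le n^{1/3}$.

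### 5.3 Other Scores

One may hope that a score which is not convex also works. Appendix G rules this out among Lipschitz scores, whatever the calibration.

**Proposition 5.3.** Let $k=2$ and let $\varphi$ be Lipschitz. Suppose that there is a function $g$ such that $A_n(\varphi)\to g(\ell)$ in probability for every law of Proposition 5.1(a), in every $\mathbb R^D$. Then $\varphi$ is affine.

## 6 Discussion

The results favor averaging the log ratios before inverting, without clipping the large ones. When the pooled estimator oscillates, averaging over nested subsamples repairs it. Indeed, by Proposition 4.3, $1/\langle A_n(\mathrm{id})\rangle_N$ is strongly consistent for every law of our model.

The analysis has three limits. The gap $\varepsilon$ comes from a compactness argument and is not explicit. We prove no rate of convergence. Finally, we decide condition 2 for lattice attractors only in the setting of Proposition 5.1(b). Some restriction is needed there, since the uniform law on a cube is lattice and satisfies condition 2.

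## 7 Conclusion

Estimators that agree on manifolds behave differently outside them. Strictly convex scores, including that of Levina and Bickel, overestimate every non-integer dimension. The pooled estimator is consistent exactly when the geometric mean radius is regularly varying, which holds on broad families of fractals.

## References

- Ansuini, Laio, Macke, Zoccolan (2019). Intrinsic dimension of data representations in deep neural networks. *NeurIPS*.
- Badii, Politi (1985). Statistical description of chaotic attractors: the dimension function. *J. Stat. Phys.*
- Bedford, Fisher (1992). Analogues of the Lebesgue density theorem for fractal sets of reals and integers. *Proc. London Math. Soc.*
- Bingham, Goldie, Teugels (1987). *Regular Variation*.
- Camuto, Deligiannidis, Erdogdu, Gürbüzbalaban, Şimşekli, Zhu (2021). Fractal structure and generalization properties of stochastic optimization algorithms. *NeurIPS*.
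- Chousionis, Prat, Tolsa (2016). Square functions of fractional homogeneity and Wolff potentials. *IMRN*.
- Cutler, Dawson (1989). Estimation of dimension for spatially distributed data and related limit theorems. *J. Multivariate Anal.*
- del Amo, Datseris, Holland (2024). Limitations of the generalized Pareto distribution-based estimators for the local dimension. Preprint.
- Denti, Doimo, Laio, Mira (2021). Distributional results for model-based intrinsic dimension estimators. arXiv:2104.13832.
- Facco, d'Errico, Rodriguez, Laio (2017). Estimating the intrinsic dimension of datasets by a minimal neighborhood information. *Sci. Rep.*
- Feng, Hu (2009). Dimension theory of iterated function systems. *Comm. Pure Appl. Math.*
- Furon (2020). An alternative proof of the vulnerability of retrieval in high intrinsic dimensionality neighborhood. arXiv:2010.00990.
- Lalley (1989). Renewal theorems in symbolic dynamics, with applications to geodesic flows, noneuclidean tessellations and their fractal limits. *Acta Math.*
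- Levina, Bickel (2004). Maximum likelihood estimation of intrinsic dimension. *NIPS*.
- MacKay, Ghahramani (2005). Comments on "Maximum likelihood estimation of intrinsic dimension". Online note.
- Marstrand (1964). The $(\varphi,s)$ regular subsets of $n$-space. *Trans. AMS*.
- Mattila (1995). *Geometry of Sets and Measures in Euclidean Spaces*.
- Mauldin, Urbański (1996). Dimensions and measures in infinite iterated function systems. *Proc. London Math. Soc.*
- Ong, Bobrowski, Reinert, Skraba (2026). A universal nearest-neighbor estimator for intrinsic dimensionality. arXiv:2603.10493.
- Penrose, Yukich (2013). Limit theory for point processes in manifolds. *Ann. Appl. Probab.*
- Pope, Zhu, Abdelkader, Goldblum, Goldstein (2021). The intrinsic dimension of images and its impact on learning. *ICLR*.
- Preiss (1987). Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities. *Ann. Math.*
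- Sharma, Kaplan (2022). Scaling laws from the data manifold dimension. *JMLR*.
- Şimşekli, Sener, Deligiannidis, Erdogdu (2020). Hausdorff dimension, heavy tails, and generalization in neural networks. *NeurIPS*.
- Stone (1977). Consistent nonparametric regression. *Ann. Statist.*

## A Proof of Proposition 4.2

Replace every distance $d$ by $\max(d,n^{-4/\gamma})$. By Assumption 3.1, this alters some distance with probability $O(n^{-2})$, which is summable. Both versions of $H_0$ lie in $[0,\log(1/d_1(0))]$, and the upper end has $L^2$ norm $O(\log n)$. So $\mathbb EA_n(\psi)$ changes by $o(1)$. After the replacement, every $H_i$ lies in $[0,(4/\gamma)\log n]$.

The points are almost surely distinct. Following Stone [1977], cover $\mathbb R^D$ by $C_D$ cones with apex $X_0$ and angular diameter less than $60^\circ$. Each cone contains at most $k$ points $X_i$, $i\neq0$, with $|X_i-X_0|\le d_k(i)$. Otherwise the farthest of them would have $k$ points strictly closer to it than $X_0$.

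Resampling one point thus changes at most $1+2C_Dk$ of the $H_i$, and changes $A_n(\psi)$ by $O(k\log n/n)$. By McDiarmid's inequality, a deviation of size $\eta$ has probability at most $2\exp(-c\eta^2n/(k\log n)^2)$. This is summable for $k\le n^{1/3}$. ∎

## B Proof of Proposition 4.4

We use two results [Mattila, 1995, Theorems 14.10 and 2.19].

- *Marstrand's theorem.* If a nonzero Radon measure $\nu$ on $\mathbb R^D$ has a positive finite limit $\lim_{r\to0}\nu(B(y,r))/r^\ell$ at $\nu$-almost every $y$, then $\ell$ is an integer.
- *The maximal inequality.* For a Borel set $E$, the points $x$ with $\sup_r\mu(E\cap B(x,r))/\mu(B(x,r))>s$ have mass at most $C_D\mu(E)/s$.

Call $x$ *$\theta$-regular at radius $r$* if $F_x(r)>0$ and

$$\Big|\log\frac{F_x(\lambda r)}{F_x(r)}-\ell\log\lambda\Big|\le\theta\quad\text{for all }\lambda\in[\theta,1/\theta].$$

**Lemma B.1.** If $\ell$ is not an integer, there is $\theta=\theta(\ell,D)\in(0,1)$ with the following property. For every probability measure on $\mathbb R^D$ and every radius, the $\theta$-regular points have mass at most $1-\theta$.

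*Proof.* Otherwise there are counterexamples $(\mu_j,r_j)$ with $\theta_j\to0$. By the maximal inequality, for large $j$ there is a regular point $x_j$ such that irregular points carry at most a fraction $\sqrt{\theta_j}$ of every ball centered at $x_j$.

Let $\nu_j$ be the image of $\mu_j$ under $y\mapsto(y-x_j)/r_j$, normalized so that $\nu_j(B(0,1))=1$. Then $\nu_j(B(0,\lambda))\to\lambda^\ell$ for every $\lambda$. A subsequence converges vaguely to a measure $\nu$ with $\nu(B(0,\lambda))=\lambda^\ell$.

The irregular mass in any bounded set tends to zero. Every $y\in\operatorname{supp}\nu$ is therefore a limit of rescaled regular points $y_j$. For all but countably many $\lambda$, we have $\nu_j(B(y_j,\lambda))\to\nu(B(y,\lambda))$. Regularity and monotonicity then give $\nu(B(y,\lambda))=c_y\lambda^\ell$ for all $\lambda$. Comparing with $B(0,\lambda\pm|y|)$ as $\lambda\to\infty$ gives $c_y=1$. This contradicts Marstrand's theorem. ∎

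Take $\eta>0$ small in terms of $(\theta,\ell)$. Put $L=1/\eta$ and $g_x=|h_x-1/\ell|$. Call an integer $j\ge L$ *good for $x$* if $\int_{j-L}^{j+L}g_x\le\eta^2$.

**Good integers give regular radii.** If $j$ is good, every subinterval of $[j-L,j+L]$ of length $\eta$ contains a point where $g_x\le\eta$. By (5), $U_x(t)-t/\ell$ varies by at most $3\eta$ over these points. Since $U_x$ is monotone, with $C_1=3+2/\ell$,

$$|U_x(t)-U_x(j)-(t-j)/\ell|\le C_1\eta\quad\text{for }|t-j|\le L-1.$$

Let $|u-U_x(j)|\le L/(2\ell)$. Applying (2) at $t=j+\ell(u-U_x(j))\pm2\ell C_1\eta$ gives

$$|\log F_x(e^{-u})+j+\ell(u-U_x(j))|\le2\ell C_1\eta.$$

For small $\eta$, the point $x$ is therefore $\theta$-regular at radius $e^{-u}$ for every $u\in[U_x(j),U_x(j+1)]$. This interval has length at least $1/\ell-C_1\eta$. Different values of $j$ give intervals with disjoint interiors.

**Counting.** Suppose that $\int_0^T\mathbb Eg_X\le\eta^4T$ for arbitrarily large $T$. The expected number of integers in $[L,T-L]$ that are not good is at most $(2L+1)\eta^2T\le3\eta T$. The intervals of the good ones lie in $[0,U_X(T)]$, and $\mathbb E(U_X(T)-T/\ell)_+=o(T)$. Hence

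$$\int_0^{T/\ell}\mu\{x\text{ is }\theta\text{-regular at }e^{-u}\}\,du\ge(1-3\eta)(1/\ell-C_1\eta)T-o(T).$$

By Lemma B.1, the left side is at most $(1-\theta)T/\ell$. This is a contradiction once $(3+\ell C_1)\eta<\theta$. The proposition holds with $\delta=\eta^4$. ∎

## C Proof of Proposition 4.5

Let $\varphi_b$ equal $\varphi$ on $[b,\infty)$ and its tangent at $b$ on $[0,b]$. This function is convex and Lipschitz, and it increases to $\varphi$ as $b\downarrow0$. Below, "average" means $T^{-1}\int_0^T\cdots dt$, up to $o(1)$ as $T\to\infty$.

**(a)** We have $\mathbb E[\Delta(t)\mid X]=h_X(t)-1/\ell$. By Proposition 4.4, the average of $\mathbb E|\Delta|$ is at least $\delta$. By (7), the average of $\mathbb E\Delta_+$ is then at least $\delta/2$.

Choose a compact interval $I\subset(0,\infty)$ with $\mathbb E[G/\ell;\,G/\ell\notin I]\le\delta/8$. Since $\Delta_+\le H$, (7) shows that the average of $\mathbb E[\Delta_+;\,G/\ell\notin I]$ is at most $\delta/8$. The average of $\mathbb E[\Delta_+;\,G/\ell\in I]$ is thus at least $3\delta/8$.

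By strict convexity,

$$\kappa:=\min_{a\in I}\,[\varphi'(a+\delta/8)-\varphi'(a)]>0.$$

Take $\psi=\varphi_b$ with $b\le\min I$. On $\{G/\ell\in I\}$, the remainder satisfies $R\ge\kappa(\Delta_+-\delta/8)$. Elsewhere it is nonnegative. The average of $\mathbb ER$ is therefore at least $\kappa\delta/4$.

Choose $b$ so small that $\mathbb E\varphi_b(G/\ell)\ge\Phi(\ell)-\kappa\delta/8$. Then (8) gives

$$\liminf_N\langle\mathbb EA_n(\varphi_b)\rangle_N\ge\Phi(\ell)+\kappa\delta/8.$$

Choose $\varepsilon$ with $\Phi(\ell+\varepsilon)<\Phi(\ell)+\kappa\delta/8$. Along a deterministic sequence of sizes, $\liminf\mathbb EA_n(\varphi_b)>\Phi(\ell+\varepsilon)$. Proposition 4.2, the inequality $\varphi\ge\varphi_b$ and (1) give the claim. For the Levina–Bickel score, $\Phi$ is linear, so the bound also passes to $\langle\hat\ell_n\rangle_N$.

**(b)** Here $\varphi(h)=1/h$. Take $b=1/\ell$ and repeat the argument with $h_X(t)$ in place of $H(t)$ and 1 in place of $G$. It gives

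$$\limsup_t\mathbb E\,\varphi_b(h_X(t))\ge\ell+\varepsilon,\qquad\varepsilon=\varepsilon(\ell,D)>0.$$

Fix $\eta>0$. For large $t$, let $n$ be the first size with $\log(n/k_n)\ge t+\eta$. Since $k_n$ is nondecreasing, $\log(n/k_n)=t+\eta+o(1)$. Since $k_n\to\infty$, we have $T_n\in[t,t+2\eta]$ with probability tending to 1. On that event, (4) gives $h_X(T_n)\le e^{2\eta}h_X(t)$.

The function $\varphi_b$ is positive and decreasing, and $h\varphi_b(h)$ is nondecreasing. By Jensen's inequality and independence,

$$\mathbb E\varphi_b(H(T_n))\ge\mathbb E\varphi_b(h_X(T_n))\ge(1-o(1))\,e^{-2\eta}\,\mathbb E\varphi_b(h_X(t)).$$

Letting $\eta\to0$ gives $\limsup_n\mathbb EA_n(\varphi_b)\ge\ell+\varepsilon$. Proposition 4.2 concludes, because $(k_n-2)/(k_n-1)\to1$. ∎

## D Proof of Proposition 4.6

Put $q(t)=\mathbb Eh_X(t)$ and $b_n=\mathbb Eq(T_n)$. By Propositions 4.1 and 4.2, $1/\hat\ell_n-b_n\to0$ almost surely. For fixed $k$, Proposition 4.3 gives $\langle b_n\rangle_N\to1/\ell$. So $b_n$ can have no other limit, finite or infinite. This proves the first claim.

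**2 implies 3.** Condition 2 gives $Q(t+a)-Q(t)\le C(1+a)$ for all $t,a\ge0$. Hence $q$ is bounded and tends to $1/\ell$ by dominated convergence. Since $T_n\to\infty$ in probability, $b_n\to1/\ell$.

**3 implies 1** is immediate.

**1 implies 2.** We have $b_n\to1/\ell$. Averaging with Poisson weights gives, as $z\to\infty$,

$$\sum_{n\ge k}b_n\frac{e^{-z}z^n}{n!}=\frac{z^k}{(k-1)!}\int_0^1e^{-zv}w(v)\,dv\to\frac1\ell,\qquad w(v):=v^{k-1}q(-\log v).$$

By (4), $e^{-t}q(t)$ is nonincreasing. Since $k\ge2$, $w$ is nondecreasing.

Karamata's Tauberian theorem and the monotone density theorem [Bingham et al., 1987, §1.7] state the following. If $w\ge0$ is monotone and its Laplace transform is asymptotic to $c\,(k-1)!\,z^{-k}$ at infinity, then $w(v)\sim cv^{k-1}$ at 0. Therefore $q(t)\to1/\ell$. Taking expectations in (5) gives condition 2. ∎

## E Proof of Proposition 5.1

For a word $v$ of length $n$, let $S_v=S_{v_1}\circ\dots\circ S_{v_n}$ and $f_v(\eta)=\sum_{j<n}f(\sigma^j(v\eta))$. Given $\sigma^n\omega=\eta$, the prefix $v$ has probability $e^{-f_v(\eta)}$.

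We use three distortion bounds, all uniform in $v$. The first two are standard consequences of conformality and Hölder continuity of the derivatives [Mauldin and Urbański, 1996]. The third follows from Hölder continuity of $f$.

- **(D1)** $|S_vy-S_vz|\asymp\operatorname{diam}(S_vK)\,|y-z|$ for $y,z\in K$.
- **(D2)** For each $\varepsilon>0$, all small $r$ and all $y\in K$,
$$S_vB(y,e^{-\varepsilon}r)\subset B(S_vy,|S_v'(y)|r)\subset S_vB(y,e^\varepsilon r).$$
- **(D3)** $|f_v(\eta)-f_v(\eta')|\le Ce^{-cJ}$ if $\eta$ and $\eta'$ share their first $J\ge0$ letters.

**The assumptions.** We have $K\subset\overline O$, so $S_vO$ misses $S_{v'}K$ for distinct words of equal length. Some word $w$ satisfies $S_wK\subset O$. Almost every code contains $w$ infinitely often, so all its shifts are mapped into $O$. No other code then has the same image. Hence $\mu$ has no atoms.

Fix $x\in K$ and $r\le\rho/2$, with $\rho\le\operatorname{diam}K$. Stop each code at the first prefix $v$ with $\operatorname{diam}S_vK\le\rho/2$. The pieces $S_vK$ that meet $B(x,r)$ lie in $B(x,\rho)$. By (D1), the preimage of $B(x,r)$ in $K$ has diameter $O(r/\rho)$. By (D3), the law of the remaining letters given $v$ is at most $C\nu$. Since $\mu$ has no atoms, there is a constant $M$ with

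$$F_x(r)\le\tfrac12F_x(Mr)\quad\text{whenever }Mr\le\operatorname{diam}K.$$

Iterating gives $F_x(r)\le Cr^c$, hence Assumption 3.1. It also gives

$$U_x(t+a)-U_x(t)\le C(1+a)\quad\text{for }x\in K,\ t,a\ge0.\tag{9}$$

Assumption 3.2 holds because every ergodic law projects to an exact-dimensional measure under a conformal system [Feng and Hu, 2009].

**(a) Rescaling.** Fix $a>0$ and a small $\varepsilon>0$. Choose $J$ so that the bound in (D3) is at most $\varepsilon$. For a code $\eta$ and a large $L$, put $y=\pi(\eta)$ and $\rho=F_y^{-1}(e^{1-L})$. Then $\rho\to0$ uniformly as $L\to\infty$. Call $\eta$ *interior* if $B(y,4\rho)\subset S_{\eta_1\dots\eta_J}O$. The $\nu$-probability of being interior tends to 1.

Let $\eta$ be interior, $x=S_vy$ and $s=|S_v'(y)|$. Every code of a point of $S_vB(y,4\rho)$ begins with $v\eta_1\dots\eta_J$. By (D2) and (D3), for $r\le2\rho$,

$$e^{-\varepsilon}F_y(e^{-\varepsilon}r)\le e^{f_v(\eta)}F_x(sr)\le e^\varepsilon F_y(e^\varepsilon r).$$

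Passing to quantiles, for $\tau\ge L-1/2$,

$$U_y(\tau-\varepsilon)-\varepsilon\le U_x(f_v(\eta)+\tau)+\log s\le U_y(\tau+\varepsilon)+\varepsilon.\tag{10}$$

**Renewal.** For $t\ge L$, split the random code as $\omega=v\eta$, with $v$ the longest prefix such that $f_v(\eta)\le t-L$. Put $\tau=t-f_v(\eta)$. By stationarity, $(\eta,\tau)$ has law

$$\nu(d\eta)\,\mathbf 1\{L\le\tau<L+f(\eta)\}\sum_ve^{-f_v(\eta)}\,\delta_{t-f_v(\eta)}(d\tau).$$

Since $\sum_ie^{-f(i\eta)}=1$ and $f$ is not lattice, Lalley [1989, Theorem 1] gives

$$e^{-t}\,\#\{v:f_v(\eta)\le t\}\to c(\eta)$$

uniformly in $\eta$, with $c$ continuous. The sum over $v$ therefore converges vaguely to $c(\eta)\,d\tau$, and its mass on unit intervals is uniformly bounded. This has two consequences.

First, $\eta$ has law at most $C\nu$. For large $L$, it is interior with probability at least $1-\varepsilon$, for all $t$.

Second, for $-1\le b<b'$ the limit

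$$\Lambda(b,b')=\lim_{t\to\infty}\mathbb E[U_y(\tau+b')-U_y(\tau+b)]$$

exists. Indeed, the integrand is bounded by (9) and has countably many discontinuities in $\tau$.

Apply (10) when $\eta$ is interior and (9) otherwise. With constants depending only on $a$ and $\mu$,

$$\begin{aligned}\limsup_t[Q(t+a)-Q(t)]&\le\Lambda(-\varepsilon,a+\varepsilon)+C\varepsilon\\&\le\liminf_t[Q(t+a+2\varepsilon)-Q(t-2\varepsilon)]+C'\varepsilon.\end{aligned}$$

By (3), the last lower limit is at most $(a+4\varepsilon)/\ell$. In the same way,

$$\begin{aligned}\liminf_t[Q(t+a)-Q(t)]&\ge\Lambda(\varepsilon,a-\varepsilon)-C\varepsilon\\&\ge\limsup_t[Q(t+a-2\varepsilon)-Q(t+2\varepsilon)]-C'\varepsilon,\end{aligned}$$

and the last upper limit is at least $(a-4\varepsilon)/\ell$. Letting $\varepsilon\to0$ proves condition 2 of Proposition 4.6.

**(b)** Write $p_v$ and $r_v$ for the probability and contraction ratio of a word. Take $x_0\in K\cap O$. The distances from $x_0$ to $K$ form a compact Lebesgue-null set. Choose $r_0$ outside this set with $B(x_0,2r_0)\subset O$. For some $\varepsilon>0$, $F_y(r)$ equals a constant $p_*>0$ whenever $|y-x_0|\le\varepsilon$ and $|r-r_0|\le\varepsilon$.

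These balls lie in $O$, so $F_{S_vy}(r_vr)=p_vp_*$. Thus $U_{S_vy}$ jumps by at least $\log\frac{r_0+\varepsilon}{r_0-\varepsilon}$ at $t=-\log(p_vp_*)$.

Let $\tau$ be the span of the lattice generated by the $\log p_i$. Distinct words with $p_v=e^{-j\tau}$ define disjoint sets of codes. Hence $Q$ jumps at $j\tau-\log p_*$ by at least a fixed positive multiple of $\sum_{v:\,p_v=e^{-j\tau}}p_v$. By the lattice renewal theorem, this sum tends to $\tau/\sum_ip_i\log(1/p_i)>0$. Condition 2 therefore fails for small $a$, and Proposition 4.6 concludes. ∎

## F Proof of Proposition 5.2

For an interval $J$, let $\rho_s^J(v)$ be the smallest $r$ such that $(Z_{s'})_{s'\in J}$ spends time at least $v$ in $B(Z_s,r)$. If $s\in J$ and $v\le|J|$, then

$$\rho_s^{\mathbb R}(v)\le\rho_s^J(v)\le\sup_{|s'-s|\le v}|Z_{s'}-Z_s|.\tag{11}$$

Each bound has the law of $v^{1/\alpha}$ times its value at $v=1$. The expected total time in $B(0,r)$ is $2r^\alpha\mathbb E|Z_1|^{-\alpha}$, so $\mathbb P(\rho_0^{\mathbb R}(1)\le r)\le Cr^\alpha$. The logarithms of both bounds are therefore integrable.

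Borel–Cantelli along $v=2^{-j}$, monotonicity and Fubini give Assumption 3.2 with $\ell=\alpha$. Assumption 3.1 holds for $\gamma<\alpha$, since $\mathbb E|Z_s-Z_{s'}|^{-\gamma}=C|s-s'|^{-\gamma/\alpha}$.

Let $q_Z(t)=\int_0^1h_{Z_s}(t)\,ds$ and $S=e^t$. By scaling, $q_Z(t)$ has the law of

$$\frac1S\int_0^SY_s^{[0,S]}\,ds,\qquad Y_s^J:=\int_0^1\log\frac{\rho_s^J(1)}{\rho_s^J(v)}\,dv.$$

By (11), $\mathbb EY_s^{[0,S]}$ is bounded uniformly in $s$ and $S\ge1$.

As $L\to\infty$, $\rho_0^{[-L,L]}(v)$ decreases to $\rho_0^{\mathbb R}(v)$ at every continuity point $v$ of the latter. By scaling, any fixed $v$ is almost surely such a point. Dominated convergence gives

$$\sup_{S\ge2L}\ \sup_{s\in[L,S-L]}\mathbb E\big|Y_s^{[0,S]}-Y_s^{\mathbb R}\big|\to0\quad\text{as }L\to\infty.$$

The process $Y^{\mathbb R}$ is stationary and ergodic, with mean $-\alpha^{-1}\int_0^1\log v\,dv=1/\alpha$. By the ergodic theorem, $q_Z(t)\to1/\alpha$ in $L^1$.

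Given the path, the mean of $A_n(\mathrm{id})$ is $\mathbb E[q_Z(T_n)\mid Z]$, which therefore tends to $1/\alpha$ in $L^1$. Proposition 4.2, applied given the path, concludes. ∎

## G Proof of Proposition 5.3

Subtracting a constant, assume $\varphi(0)=0$. Fix $u>0$, $\lambda=e^{-u}$, and non-lattice weights $p_1,\dots,p_m$.

**A nearly ultrametric attractor.** Free groups are residually finite. So for every $L$, some finite group $\Gamma$ has elements $g_1,\dots,g_m$ whose positive words of length at most $L$ are all distinct. On $\mathbb R^\Gamma$, let $P_i$ be the isometry $e_g\mapsto e_{g_ig}$, and set $S_i(x)=e_{g_i}+\lambda P_ix$. Then

$$\pi(\omega)=\sum_{j\ge1}\lambda^{j-1}e_{g_{\omega_1}\cdots g_{\omega_j}}.$$

If two codes have different first letters, the first $L$ terms of their two series are all orthogonal. Given $\eta>0$, take $L$ large. Two codes with a longest common prefix of length $j$ are then at distance $\lambda^j\sqrt{2/(1-\lambda^2)}$, up to a factor $e^{\pm\eta}$. In particular, the pieces $S_iK$ are disjoint, and Proposition 5.1(a) applies with

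$$\ell=u^{-1}\sum_ip_i\log(1/p_i).$$

**The law of the ratio.** Let $N$ be the difference between the two largest lengths of prefixes that $X_0$ shares with other data points. Then $|H_0-uN|\le2\eta$.

Reveal the codes letter by letter, until at most one still agrees with that of $X_0$. If none does, $N=0$. If one does, it keeps agreeing at each further letter with probability $\chi=\sum_ip_i^2$, independently. So $N$ is geometric given $N\ge1$, and

$$\mathbb E\varphi(uN)=c(u,\chi)\,\mathbb E[uN],\qquad c(u,\chi):=\frac{(1-\chi)^2}u\sum_{j\ge1}\chi^{j-1}\varphi(ju).$$

By Propositions 4.2 and 5.1, $\mathbb EH_0\to1/\ell$ and $\mathbb E\varphi(H_0)\to g(\ell)$. Since $\eta$ is arbitrary, $\ell g(\ell)=c(u,\chi)$.

**Conclusion.** Keep $u$ fixed and let $\ell\to\infty$. Choose $m$ with $m/2<e^{\ell u}<m$. Uncountably many weight vectors have entropy $\ell u$ and all $p_i<3/m$, so one of them is not lattice. For it, $\chi\le3/m\to0$, and thus $c(u,\chi)\to\varphi(u)/u$. Hence

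$$\frac{\varphi(u)}u=\lim_{\ell\to\infty}\ell g(\ell).$$

The right side does not depend on $u$, so $\varphi$ is linear. ∎
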